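# Lipschitz-free error bounds with logarithmic dependence on the dimension for two-stage distributionally robust optimization with marginal constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage linear distributionally robust optimization (DRO) with right-hand-side uncertainty and $N$ prescribed, compactly supported, one-dimensional marginals. Neufeld and Xiang replace each marginal constraint by finitely many moment constraints. They bound the resulting certified gap by a Lipschitz constant of the second-stage cost times a sum of $N$ Wasserstein radii. We remove the Lipschitz constant and reduce the dependence on $N$ to a logarithm. For arbitrary test functions, a new lower bound yields a gap of at most $\Delta\Omega$ plus the solver tolerance. Here $\Omega$ is the oscillation of the second-stage cost, and $\Delta$ depends only on the marginals and the test functions. The coefficient $\Delta$ is sharp within a factor of 4 for every choice of marginals and test functions. With $m$ explicit piecewise affine test functions per marginal, $\Delta=O(\log(2N)/m)$. If the normalized densities are at most $B$ near the endpoints, then $\Delta=O(\log(2N)\log(2BN)/m^2)$ is attainable. The smallest of these two rates and 1 is minimax optimal, up to absolute constants, among all test functions chosen independently of the cost.

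**Key words:** distributionally robust optimization; two-stage optimization; marginal constraints; moment relaxation; minimax rates.

## 1. Introduction

In many planning problems the distribution of each uncertain quantity is known, but the dependence between the quantities is not. A cautious planner then selects the first-stage decision that performs best against the worst coupling of the marginals $\mu_1,\dots,\mu_N$.

Neufeld and Xiang (2022a) solve such problems by keeping only the integrals of finitely many test functions $\mathcal G_i$ against each $\mu_i$. The relaxed problem supplies a decision and an upper bound on the optimal value. A *partial reassembly* of its dual solution restores the marginals and supplies a lower bound. In the notation of Section 2, their main theorem bounds the difference of the two by

$$
\epsilon_0+L\sum_{i=1}^N\sup_{\nu_i\in[\mu_i]_{\mathcal G_i}}W_1(\mu_i,\nu_i),
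\qquad L:=\max_{\lambda\in S_2^*}\|\mathbf W^{\mathsf T}\lambda\|_\infty, \tag{1.1}
$$

where $\epsilon_0$ is the solver tolerance. For uniform marginals on $[0,1]$, making (1.1) at most $\epsilon$ requires on the order of $NL/\epsilon$ test functions *per marginal*. Moreover, $L$ can be exponential in the size of the second-stage program even when all costs lie in $[0,1]$.

We show that for costs in $[0,1]$ and arbitrary compactly supported marginals, $O(\log(2N)/\epsilon)$ test functions per marginal suffice, whatever the value of $L$. For uniform marginals, $O(\log(2N)/\sqrt\epsilon)$ suffice. This requires a change to the method, because the lower bound from a partial reassembly can tend to $-\infty$ as $L$ grows. Our lower bound discards a controlled fraction of the dual scenarios, including those with the steepest multipliers, before it restores the marginals.

### Literature review

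Moment relaxations of optimal transport were studied by Alfonsi, Coyaud, Ehrlacher, and Lombardi (2021). They obtained first-order rates, and second-order rates for the two-marginal costs $|x-y|$ and $|x-y|^2$ under regularity assumptions. Neufeld and Xiang (2022b) introduced reassembly and Wasserstein error bounds for many marginals. De Pascale, Nenna, and Pinheiro (2026) prove $W_\infty$ estimates for localized test functions. We are not aware of an earlier error bound for these relaxations that is uniform in the Lipschitz constant and logarithmic in $N$.

Worst-case expectations of maxima with given marginals go back to Lai and Robbins (1976) and Meilijson and Nádas (1979). Our sharpness proof uses their device of disjoint tail events. Coupling each uncertain coefficient monotonically with its multiplier appears in Natarajan, Song, and Teo (2009) and in Chen, Ma, Natarajan, Simchi-Levi, and Yan (2022).

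Several other ingredients are classical. Bounding a convex function by its interpolant is the Edmundson–Madansky argument (Madansky 1959). Geometric grids are standard in multiplicative approximation schemes (Halman et al. 2009). Approximating probabilities with a relative plus an additive error is familiar from learning theory (Li, Long, and Srinivasan 2001). The cyclic coupling in Appendix C is systematic sampling (Madow 1949).

### Contributions and organization of this paper

1. We introduce *trimmed reassembly* and prove a gap bound $\epsilon_0+\Delta\Omega$ for arbitrary test functions. For every choice of marginals and test functions, $\Delta$ is sharp within a factor of 4 (Theorem 3.3).
2. We construct test functions, from the marginals alone, that attain the rates in the abstract (Theorem 3.6). For nonnegative costs we also obtain a multiplicative guarantee, up to the solver tolerance and an exponentially small remainder.
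3. We determine the minimax error jointly in $N$, $m$, and $B$ (Theorem 3.7). The lower bound covers arbitrary test functions chosen before the cost, and piecewise affine ones chosen after it.
4. With indicator test functions, we extend the first-order bound on the relaxation error to bounded, separately quasi-convex Borel costs (Theorem 3.8). These include mixed-integer recourse with individually uncertain coefficients.

Section 2 fixes the model. Section 3 states the results, and Section 4 assembles them into an algorithm. The proofs are in the appendices.

## 2. Model for two-stage DRO problems with marginal constraints

### 2.1. Settings

Logarithms are natural. We write $F_\mu^{-1}$ for the left-continuous quantile function of $\mu$ and $\Gamma(\nu_1,\dots,\nu_N)$ for the set of couplings. Except in Section 3.5, we work under the following assumption, which states the second-stage linear program in dual form.

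**Assumption 2.1.** Each $\mathcal X_i\subset\mathbb R$ is nonempty and compact, $\mu_i\in\mathcal P(\mathcal X_i)$, and $\mathcal X:=\prod_i\mathcal X_i$. The set $S_1:=\{a:\mathbf L_{\rm in}a\le q_{\rm in},\ \mathbf L_{\rm eq}a=q_{\rm eq}\}$ is nonempty, $S_2^*$ is a nonempty polytope, and

$$
Q(a,x):=\max_{\lambda\in S_2^*}Q_{\rm aug}(a,x,\lambda),\qquad Q_{\rm aug}(a,x,\lambda):=\langle \mathbf Va+\mathbf Wx+b,\lambda\rangle .
$$

With

$$
\phi(a):=\langle c_1,a\rangle+\sup_{\mu\in\Gamma(\mu_1,\dots,\mu_N)}\int Q(a,x)\,\mu(dx),
$$

the value $\phi_{\rm DRO}:=\inf_{S_1}\phi$ is finite.

Let $l_i:=\min\mathcal X_i$, $r_i:=\max\mathcal X_i$, and $C:=\prod_i[l_i,r_i]$. Let $\underline Q(a)$ and $\overline Q(a)$ be the minimum and maximum of $Q(a,\cdot)$ on $C$. The *oscillation* of the cost is

$$
\omega(a):=\overline Q(a)-\underline Q(a),\qquad \Omega:=\sup_{a\in S_1}\omega(a)\le L\sum_i(r_i-l_i).
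$$

Let $\mathcal G_i$ be a finite set of real-valued, $\mu_i$-integrable Borel functions. The *moment set* $[\mu_i]_{\mathcal G_i}$ consists of the $\nu\in\mathcal P(\mathcal X_i)$ under which every $g\in\mathcal G_i$ is integrable with $\int g\,d\nu=\int g\,d\mu_i$. Define $\phi_{\mathcal G}(a)$ like $\phi(a)$, but with the supremum taken over all measures whose $i$-th marginal lies in $[\mu_i]_{\mathcal G_i}$ for each $i$.

Stack all test functions into a vector $g(x)$ and their integrals into a vector $v$. The relaxation of Neufeld and Xiang (2022a) is

$$
\begin{aligned}
\min_{a\in S_1,\,y_0,\,y}\quad&\langle c_1,a\rangle+y_0+\langle v,y\rangle\\
\text{s.t.}\quad& y_0+\langle g(x),y\rangle\ge Q_{\rm aug}(a,x,\lambda)\quad\forall (x,\lambda)\in\mathcal X\times S_2^*,
\end{aligned}\tag{LSIP}
$$

and its dual is

$$
\begin{aligned}
\max_{\xi_{\rm in}\le0,\,\xi_{\rm eq},\,\mu_{\rm aug}}\quad&\langle q_{\rm in},\xi_{\rm in}\rangle+\langle q_{\rm eq},\xi_{\rm eq}\rangle+\int\langle \mathbf Wx+b,\lambda\rangle\,d\mu_{\rm aug}\\
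\text{s.t.}\quad&\mathbf L_{\rm in}^{\mathsf T}\xi_{\rm in}+\mathbf L_{\rm eq}^{\mathsf T}\xi_{\rm eq}-\mathbf V^{\mathsf T}\!\int\lambda\,d\mu_{\rm aug}=c_1 .
\end{aligned}\tag{LSIP*}
$$

Here $\mu_{\rm aug}$ ranges over the probability measures on $\mathcal X\times S_2^*$ whose marginal on each $\mathcal X_i$ lies in $[\mu_i]_{\mathcal G_i}$.

An *$\epsilon_0$-pair* consists of feasible points $(\hat a,\hat y_0,\hat y)$ and $(\hat\xi_{\rm in},\hat\xi_{\rm eq},\hat\mu_{\rm aug})$ whose objective values differ by at most $\epsilon_0$. The objective value of the first point is denoted by $\phi^{\rm UB}$. For continuous test functions, Neufeld and Xiang show that the two problems have equal values. Thus the $\epsilon$- and $\epsilon^*$-optimal solutions in their theorem form an $(\epsilon+\epsilon^*)$-pair.

### 2.2. Examples

Every polyhedral convex function $Q(x)$ defines an instance of Assumption 2.1, with $S_1=\{0\}$ and $S_2^*$ a simplex.

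**Example 2.2 (Large Lipschitz constant).** Let the marginals be uniform on $[0,1]$. In the second stage, minimize $\max_i z_{i,K}$ subject to $z_{i,0}=x_i$ and $z_{i,k}\ge\max\{0,2z_{i,k-1}-1\}$ for $1\le k\le K$. Then $Q(x)=\max_i(1-2^K(1-x_i))^+$, so $\Omega=1$ and $L\ge2^K$.

If $|\mathcal G_i|\le m$, the Richter–Tchakaloff theorem gives a member of $[\mu_i]_{\mathcal G_i}$ with at most $m+1$ atoms. Its $W_1$-distance from $\mu_i$ is at least $1/(4(m+1))$. Hence (1.1) is at least $N2^K/(4(m+1))$ for every choice of test functions. Our bound will be $\epsilon_0+O(\log^2(2N)/m^2)$.

**Example 2.3 (Partial reassembly is not enough).** Let $N=1$, let $\mu_1$ be uniform on $[0,1]$, and let $Q(x)=\max_{\lambda\in[0,1]}\lambda(1-Lx)$. Use the hat functions of a grid whose first cell is $(0,h)$, and let $L>1/h$, so that $\Omega=1$.

Let $\hat\mu_{\rm aug}$ give each knot the integral of its hat function, with $\lambda=1$ at $x=0$ and $\lambda=0$ elsewhere. It has value $h/2$, which is optimal because $Q(x)\le(1-x/h)^+$. A partial reassembly preserves the law of $\lambda$ and makes $x$ uniform. Its lower bound is therefore at most

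$$
\int_0^{h/2}(1-Lx)\,dx=\frac h2-\frac{Lh^2}8,
$$

which tends to $-\infty$ as $L\to\infty$.

## 3. Approximation of two-stage DRO problems

### 3.1. Trimmed reassembly

Each coordinate has two *sides*, $j=(i,+)$ and $j=(i,-)$. Sums over $j$ run over all $2N$ sides, and $i$ denotes the coordinate of $j$. For $s\ge0$, define

$$
d_{i,+}(x_i):=r_i-x_i,\qquad d_{i,-}(x_i):=x_i-l_i,\qquad w_{i,\pm}(\lambda):=\big(\pm(\mathbf W^{\mathsf T}\lambda)_i\big)^+,
$$

$$
P_j(\nu,s):=\int(s-d_j)^+\,d\nu .
$$

A *rank* of a real random variable $Z$ is $U:=F_Z(Z-)+U'\,(F_Z(Z)-F_Z(Z-))$, where $U'$ is a fresh independent uniform variable on $(0,1)$. Then $U$ is uniform and $Z=F_Z^{-1}(U)$ almost surely (Rüschendorf 2009).

**Definition 3.1 (Trimmed reassembly).** Let $(\hat X,\Lambda)$ have law $\hat\mu_{\rm aug}\in\mathcal P(\mathcal X\times S_2^*)$. Fix $\kappa\in[0,1]$ and numbers $\tau_j\ge0$.

1. *Trim.* Let $U_j$ be a rank of $w_j(\Lambda)$, and let $G:=\{U_j\le1-\tau_j\text{ for all }j\}$.
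2. *Thin.* Let $E$ be the intersection of $G$ with an event of probability $\kappa$ that is independent of everything so far.
3. *Reassemble.* Let $\tilde U_i$ be a rank of $Z_i:=\mathbf 1_E(\mathbf W^{\mathsf T}\Lambda)_i$, and let $\tilde X_i:=F_{\mu_i}^{-1}(\tilde U_i)$.

Let $x^\circ:=\mathbb E[\tilde X\mid E^c]\in C$, or any point of $C$ if $\mathbb P(E^c)=0$. Set

$$
\psi(a):=\langle c_1,a\rangle+\mathbb E\big[\mathbf 1_EQ_{\rm aug}(a,\tilde X,\Lambda)\big]+\mathbb P(E^c)\,Q(a,x^\circ),
\qquad \phi^{\rm LB}:=\inf_{S_1}\psi .
$$

The next lemma compares $\psi$ with $\hat\psi(a):=\langle c_1,a\rangle+\mathbb E\,Q_{\rm aug}(a,\hat X,\Lambda)$. Its hypothesis is one-dimensional and does not involve the cost.

**Lemma 3.2.** *Let $\hat\mu_i$ be the law of $\hat X_i$, and let $0<\kappa\le\beta\le1$. Suppose that*

$$
P_j(\hat\mu_i,s)\le\beta^{-1}P_j(\mu_i,\beta s/\kappa)+\tau_js\qquad\text{for all }j\text{ and }s\ge0. \tag{3.1}
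$$

*Then, for every $a\in S_1$,*

$$
\psi(a)\ge\beta\hat\psi(a)+(1-\beta)\big(\langle c_1,a\rangle+\underline Q(a)\big)-\Big(\beta-\kappa+\kappa\sum_j\tau_j\Big)\omega(a).
$$

*Proof.* See Appendix A.

### 3.2. Controlling the approximation error

For $\kappa\in[0,1]$, define

$$
h_j(\kappa):=\sup_{\nu\in[\mu_i]_{\mathcal G_i},\ u>0}\Big(\int(\kappa-ud_j)^+d\nu-\int(1-ud_j)^+d\mu_i\Big)^+,
$$

$$
\Delta:=\min_{0\le\kappa\le1}\Big\{1-\kappa+\sum_jh_j(\kappa)\Big\}. \tag{3.2}
$$

Each $h_j$ is 1-Lipschitz and vanishes at $0$. Hence the minimum exists and $0\le\Delta\le1$.

Call $(\kappa,\tau)$ *admissible* if $\kappa\tau_j\ge h_j(\kappa)$ for all $j$, and write $\Delta(\kappa,\tau):=1-\kappa+\kappa\sum_j\tau_j$. Then $\Delta$ is the minimum of $\Delta(\kappa,\tau)$ over the admissible parameters.

**Theorem 3.3 (Approximation of two-stage DRO).** *Fix any marginals as in Assumption 2.1 and any test functions.*

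*(i) For every instance and every $a\in S_1$, we have $0\le\phi_{\mathcal G}(a)-\phi(a)\le\Delta\,\omega(a)$.*

*(ii) Given an $\epsilon_0$-pair, apply trimmed reassembly to $\hat\mu_{\rm aug}$ with admissible parameters. Then*

$$
\phi^{\rm LB}\le\phi_{\rm DRO}\le\phi(\hat a)\le\phi^{\rm UB},\qquad \phi^{\rm UB}-\phi^{\rm LB}\le\epsilon_0+\Delta(\kappa,\tau)\,\Omega .
$$

*With the best parameters, the gap is at most $\epsilon_0+\Delta\Omega$.*

*(iii) For every $c\in(0,1/4)$ there is an instance with these marginals such that $\Omega\le1$ and $\inf_{S_1}\phi_{\mathcal G}-\phi_{\rm DRO}\ge c\Delta$.*

*Proof.* See Appendix A.

Since $\phi^{\rm UB}\ge\inf_{S_1}\phi_{\mathcal G}$, part (iii) shows that no other construction of a lower bound can improve the coefficient of $\Omega$ in (ii) by more than a factor of 4.

**Remark 3.4.** With $\kappa=1$ and $\tau=0$, Definition 3.1 preserves the law of $\Lambda$ and makes $\tilde X_i$ comonotone with $(\mathbf W^{\mathsf T}\Lambda)_i$. This maximizes each $\mathbb E[\tilde X_i(\mathbf W^{\mathsf T}\Lambda)_i]$ given the two laws. By dual feasibility, the resulting lower bound is at least that of every partial reassembly. Taking the larger of the trimmed and untrimmed lower bounds therefore gives both Theorem 3.3(ii) and, under the hypotheses of Neufeld and Xiang, the bound (1.1). The latter can be the smaller one when $\Omega$ is comparable to $L\sum_i(r_i-l_i)$.

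### 3.3. Explicit construction of moment sets

For a finite set $T$ with $\{l_i,r_i\}\subset T\subset[l_i,r_i]$, let

$$
\mathcal G(T):=\{(\cdot-t)^+:t\in T,\ t<r_i\}.
$$

Together with the constants, these functions span the continuous piecewise affine functions with knots in $T$.

For $\delta>0$ and $n\in\mathbb N$, set

$$
\eta:=\frac1{2((1+\delta)^n-1)},\qquad u_k:=\eta\big((1+\delta)^k-1\big),\quad u_{2n-k}:=1-u_k\quad(0\le k\le n).
$$

The *geometric quantile grid* is $T_i(\delta,n):=\{l_i,r_i\}\cup\{F_{\mu_i}^{-1}(u_k):0<k<2n\}$.

**Definition 3.5.** Let $B\in[1,\infty)$. The marginal $\mu_i$ is *$B$-regular* if $l_i=r_i$, or if, after $[l_i,r_i]$ is mapped affinely onto $[0,1]$, its restriction to $(0,\frac1{2B})\cup(1-\frac1{2B},1)$ has a density bounded by $B$. Every marginal is $\infty$-regular.

Marginals with bounded density, and finitely supported marginals, are $B$-regular for some finite $B$.

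**Theorem 3.6 (Rates).** *Let $n\in\mathbb N$.*

*(i) Let $\delta=(N+1)^{1/n}-1$ and $\mathcal G_i=\mathcal G(T_i(\delta,n))$, so that $|\mathcal G_i|\le2n$. Then $\kappa=1/(1+\delta)$ and $\tau_j=\delta/(2N)$ are admissible, and*

$$
\Delta(\kappa,\tau)\le\frac{2\log(N+1)}n .
$$

*(ii) Suppose that all marginals are $B$-regular with $B<\infty$, and that $n\ge\log(2N)$. Put $\zeta=1/(2BN)$. In normalized coordinates, add to the grid in (i) the points $\zeta(k/n)^2$ and $\zeta^{k/n}$ for $0\le k\le n$, and their reflections under $x\mapsto1-x$. Then $|\mathcal G_i|\le6n$. With $\delta'=\delta\log(2BN)/(4n)$, the parameters $\kappa=1/(1+\delta')$ and $\tau_j=\max\{\delta',n^{-2}\}/(2N)$ are admissible, and*

$$
\Delta(\kappa,\tau)\le\frac{3\log(2N)\log(2BN)}{n^2}.
$$

*(iii) Let $\delta>0$ be arbitrary, $\mathcal G_i=\mathcal G(T_i(\delta,n))$, $\kappa=1/(1+\delta)$, and $\tau_j=\delta\eta$. Suppose that $\langle c_1,a\rangle+Q(a,x)\ge0$ on $S_1\times C$. Then every $\epsilon_0$-pair gives*

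$$
\phi^{\rm LB}\le\phi_{\rm DRO}\le\phi(\hat a)\le\phi^{\rm UB}\le(1+\delta)\phi^{\rm LB}+\epsilon_0+N\Omega(1+\delta)^{1-n}.
$$

*Proof.* See Appendix B.

In (iii), even $\Omega$ enters the required number of test functions only through its logarithm.

### 3.4. Optimality of the rates

For $N,m\in\mathbb N$ and $B\in[1,\infty]$, define

$$
R(N,m,B):=\min\Big\{1,\frac{\log(2N)}m\Big\}\cdot\min\Big\{1,\frac{\log(2BN)}m\Big\}.
$$

**Theorem 3.7 (Minimax error).** *Let $R=R(N,m,B)$.*

*(i) For all $B$-regular marginals there are continuous piecewise affine test functions with $|\mathcal G_i|\le m$ and $\Delta\le400R$.*

*Conversely, there is a $B$-regular $\mu\in\mathcal P([0,1])$ such that the following hold when $\mu_1=\dots=\mu_N=\mu$.*

*(ii) For all test functions with $\sum_i|\mathcal G_i|\le Nm$, some instance with $\Omega\le1$ has $\inf_{S_1}\phi_{\mathcal G}-\phi_{\rm DRO}\ge10^{-4}R$.*

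*(iii) There is a single instance with $\Omega\le1$ for which the same inequality holds whenever the functions in each $\mathcal G_i$ are piecewise affine with breakpoints in a set $T_i$, and $\sum_i|T_i|\le Nm$.*

*Proof.* See Appendix C.

For $B=1$, the measure $\mu$ in the proof is uniform. Thus the factor $\log^2(2N)$ in Example 2.2 cannot be removed from the worst-case guarantee for uniform marginals.

### 3.5. Beyond linear recourse

A function on $\mathcal X$ is *separately quasi-convex* if each of its one-variable sections $f$ satisfies $f(y)\le\max\{f(x),f(z)\}$ whenever $x<y<z$.

**Theorem 3.8.** *Keep the marginals of Assumption 2.1, but let $S_1$ be any set of decisions. Suppose that each $Q(a,\cdot)$ is bounded, Borel, and separately quasi-convex on $\mathcal X$. Let $\mathcal G_i$ consist of the nonconstant indicators of $(-\infty,t)$ and $(-\infty,t]$, with $t$ in the grid of Theorem 3.6(i). Then $|\mathcal G_i|\le4n$, and for every $a\in S_1$,*

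$$
0\le\phi_{\mathcal G}(a)-\phi(a)\le\frac{2\log(N+1)}n\Big(\sup_{\mathcal X}Q(a,\cdot)-\inf_{\mathcal X}Q(a,\cdot)\Big).
$$

*Proof.* See Appendix D.

For example, let

$$
Q(a,x)=\inf\{\langle c_2,z\rangle:\mathbf Az\le\mathbf Va+b,\ z\in\mathbb R_+^{p}\times\mathbb Z_+^{p'}\},
$$

where each $x_i$ is a single entry of $c_2$, $\mathbf A$, $\mathbf V$, or $b$. For fixed $a$, this cost is monotone in each coordinate. It is Borel, being a countable infimum of semi-algebraic functions. The theorem applies whenever it is bounded, even if it is discontinuous. Theorem 3.8 bounds the relaxation error only; we do not claim a reassembly procedure in this generality.

## 4. Numerical method

**Algorithm 1.** The inputs are $\gamma\in(0,1]$ and $\epsilon_0>0$.

1. Choose test functions and $(\kappa,\tau)$ from Theorem 3.6(i) with $n=\lceil2\log(N+1)/\gamma\rceil$. For $B$-regular marginals with $B<\infty$, one may instead use Theorem 3.6(ii) with $n=\lceil(3\log(2N)\log(2BN)/\gamma)^{1/2}\rceil$.
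2. Obtain an $\epsilon_0$-pair, for instance by the cutting-plane method of Neufeld and Xiang (2022a).
3. Apply trimmed reassembly, and return $\hat a$, $\phi^{\rm LB}$, and $\phi^{\rm UB}$.

**Corollary 4.1.** *For any pair obtained in Step 2, the output satisfies $\phi^{\rm LB}\le\phi_{\rm DRO}\le\phi(\hat a)\le\phi^{\rm UB}$ and $\phi^{\rm UB}-\phi^{\rm LB}\le\epsilon_0+\gamma\Omega$.*

*Proof.* Combine Theorems 3.3(ii) and 3.6. The second choice of $n$ satisfies $n\ge\log(2N)$ because $\gamma\le1\le B$. ∎

Steps 1 and 3 require no knowledge of $L$ or $\Omega$. When $\hat\mu_{\rm aug}$ is finitely supported, as it is for a cutting-plane method, Step 3 needs no sampling:

- Given an atom, the trimming events are independent. The probability of keeping that atom is thus a product whose factors are found by sorting.
- One has $\mathbb E[Z_i\tilde X_i]=\int_0^1F_{Z_i}^{-1}(u)F_{\mu_i}^{-1}(u)\,du$.
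- If $\mathbb P(E^c)>0$, then $x_i^\circ$ is the average of $F_{\mu_i}^{-1}$ over $(\mathbb P(Z_i<0),\mathbb P(Z_i\le0))$.

Minimizing $\psi$ is then a linear program with one copy of the second stage. Our results concern the size and accuracy of the relaxation. We make no claim about the running time of Step 2 and report no experiments.

## Appendix A. Proofs for Sections 3.1 and 3.2

**Proof of Lemma 3.2.** *Step 1.* We show that for every side $j=(i,\pm)$,

$$
\mathbb E\big[\mathbf 1_Ew_j(\Lambda)d_j(\tilde X_i)\big]\le\beta\,\mathbb E\big[w_j(\Lambda)d_j(\hat X_i)\big]. \tag{A.1}
$$

Fix $z\ge0$. Let $A:=\{w_j(\Lambda)>z\}$ and $\tilde A:=A\cap E$, with probabilities $p$ and $\tilde p$. By integration over $z$, it suffices to prove

$$
\mathbb E[\mathbf 1_{\tilde A}d_j(\tilde X_i)]\le\beta\,\mathbb E[\mathbf 1_Ad_j(\hat X_i)].
$$

This is clear if $\tilde p=0$, so assume $\tilde p>0$. Almost surely $A=\{U_j>1-p\}$. Trimming and thinning therefore give $\tilde p\le\kappa(p-\tau_j)$.

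We have $\tilde A=\{\pm Z_i>z\}$. Almost surely this event is $\{\tilde U_i>1-\tilde p\}$ for the sign $+$, and $\{\tilde U_i<\tilde p\}$ for the sign $-$. Since $\tilde X_i$ is nondecreasing in $\tilde U_i$, there is $\tilde s\ge0$ such that, almost surely, $d_j(\tilde X_i)\le\tilde s$ on $\tilde A$ and $d_j(\tilde X_i)\ge\tilde s$ off $\tilde A$. Put $s:=\kappa\tilde s/\beta$. By (3.1),

$$
\begin{aligned}
\mathbb E[\mathbf 1_{\tilde A}d_j(\tilde X_i)]&=\tilde p\tilde s-P_j(\mu_i,\tilde s)\\
&\le\beta(p-\tau_j)s-\beta P_j(\hat\mu_i,s)+\beta\tau_js\\
&=\beta\big(ps-P_j(\hat\mu_i,s)\big)\le\beta\,\mathbb E[\mathbf 1_Ad_j(\hat X_i)].
\end{aligned}
$$

The last step uses $P_j(\hat\mu_i,s)\ge\mathbb E[\mathbf 1_A(s-d_j(\hat X_i))]$. This proves (A.1).

*Step 2.* Fix $a$, and let $M(\lambda):=\max_{x\in C}Q_{\rm aug}(a,x,\lambda)\le\overline Q(a)$. Since $Q_{\rm aug}$ is affine in $x$,

$$
Q_{\rm aug}(a,x,\lambda)=M(\lambda)-\sum_jw_j(\lambda)d_j(x_i). \tag{A.2}
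$$

Let $e:=\mathbb P(E)=\kappa\mathbb P(G)\ge\kappa(1-\sum_j\tau_j)$. The thinning is independent of $(\Lambda,G)$, and $\beta-\kappa\mathbf 1_G\ge0$. Hence

$$
\mathbb E[\mathbf 1_EM(\Lambda)]=\beta\,\mathbb EM(\Lambda)-\mathbb E[(\beta-\kappa\mathbf 1_G)M(\Lambda)]\ge\beta\,\mathbb EM(\Lambda)-(\beta-e)\overline Q(a).
$$

Combining this with (A.1), (A.2), and $Q(a,x^\circ)\ge\underline Q(a)$ gives

$$
\begin{aligned}
\psi(a)-\langle c_1,a\rangle&\ge\beta\,\mathbb EQ_{\rm aug}(a,\hat X,\Lambda)-(\beta-e)\overline Q(a)+(1-e)\underline Q(a)\\
&=\beta\,\mathbb EQ_{\rm aug}(a,\hat X,\Lambda)+(1-\beta)\underline Q(a)-(\beta-e)\omega(a).
\end{aligned}
$$

The lower bound on $e$ completes the proof. ∎

**Proof of Theorem 3.3.** For any parameters, $\tilde X$ has marginals $\mu_i$. Using $Q_{\rm aug}\le Q$ on $E$ and Jensen's inequality on $E^c$, we obtain

$$
\psi\le\phi\quad\text{on }S_1. \tag{A.3}
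$$

Suppose that $\hat\mu_i\in[\mu_i]_{\mathcal G_i}$ for all $i$ and that $(\kappa,\tau)$ is admissible. For $\kappa,s>0$ and $u=\kappa/s$,

$$
\int(\kappa-ud_j)^+d\nu-\int(1-ud_j)^+d\mu_i=\frac\kappa s\big(P_j(\nu,s)-P_j(\mu_i,s/\kappa)\big).
$$

Thus, for $\kappa>0$, admissibility is equivalent to

$$
P_j(\nu,s)\le P_j(\mu_i,s/\kappa)+\tau_js\qquad\text{for all }j,\ \nu\in[\mu_i]_{\mathcal G_i},\ s\ge0. \tag{A.4}
$$

Lemma 3.2 with $\beta=1$ now yields

$$
\psi(a)\ge\hat\psi(a)-\Delta(\kappa,\tau)\,\omega(a). \tag{A.5}
$$

For $\kappa=0$, (A.5) is immediate, since then $\psi(a)=\langle c_1,a\rangle+Q(a,x^\circ)$ and $\Delta(0,\tau)=1$.

(i) The lower bound is clear. Fix $a$, and let $\hat X$ have any law allowed in the definition of $\phi_{\mathcal G}$. Let $\Lambda$ be the first vertex of $S_2^*$, in a fixed order, that attains $Q(a,\hat X)$. With the best parameters, (A.3) and (A.5) give

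$$
\langle c_1,a\rangle+\mathbb EQ(a,\hat X)\le\phi(a)+\Delta\omega(a).
$$

Take the supremum over the law of $\hat X$.

(ii) Integrating the constraint of (LSIP) gives $\phi(\hat a)\le\phi_{\mathcal G}(\hat a)\le\phi^{\rm UB}$, and (A.3) gives $\phi^{\rm LB}\le\phi_{\rm DRO}$. For $a\in S_1$, dual feasibility and $\hat\xi_{\rm in}\le0$ give

$$
\hat\psi(a)=\langle\hat\xi_{\rm in},\mathbf L_{\rm in}a\rangle+\langle\hat\xi_{\rm eq},\mathbf L_{\rm eq}a\rangle+\mathbb E\langle\mathbf W\hat X+b,\Lambda\rangle\ge\phi^{\rm UB}-\epsilon_0. \tag{A.6}
$$

Insert (A.6) into (A.5) and take the infimum over $a$.

(iii) We may assume $\Delta>0$. Put $\kappa:=1-\Delta/2$. By (3.2), $\sum_jh_j(\kappa)\ge\Delta/2$, so the sides of one fixed sign contribute at least $\Delta/4$. Write $d_i$ for the distance functions of that sign. We can choose a set of coordinates $I_0$, and for each $i\in I_0$ a number $u_i>0$ and a measure $\nu_i\in[\mu_i]_{\mathcal G_i}$, such that

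$$
\gamma_i:=\int(\kappa-u_id_i)^+d\nu_i-\int(1-u_id_i)^+d\mu_i>0,\qquad\sum_{i\in I_0}\gamma_i\ge c\Delta .
$$

Let $p_i:=\nu_i(u_id_i<\kappa)\in(0,1]$. If $\sum_{I_0}p_i\le1$, put $I=I_0$. Otherwise choose $I\subset I_0$ with $1/2\le\sum_Ip_i\le1$. To do so, take a single index with $p_i\ge1/2$ if there is one, and otherwise add indices until the sum reaches $1/2$.

Let $Q(x):=\max_{i\in I}(1-u_id_i(x_i))^+$. Then $\Omega\le1$ and

$$
\phi_{\rm DRO}\le\sum_{i\in I}\int(1-u_id_i)^+d\mu_i .
$$

Since $\sum_Ip_i\le1$, the measures $\nu_i$ for $i\in I$ and $\mu_i$ for $i\notin I$ have a coupling under which the events $\{u_id_i<\kappa\}$, $i\in I$, are disjoint. Therefore

$$
\phi_{\mathcal G}(0)\ge\sum_{i\in I}\Big(\int(\kappa-u_id_i)^+d\nu_i+(1-\kappa)p_i\Big).
$$

The difference is at least $\sum_I\gamma_i+\frac\Delta2\sum_Ip_i$. This is at least $c\Delta$ for either choice of $I$. ∎

## Appendix B. Proof of Theorem 3.6

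Fix $i$. If $l_i=r_i$, then $[\mu_i]_{\mathcal G_i}=\{\mu_i\}$, and (A.4) and (B.3) below hold trivially. Otherwise normalize $[l_i,r_i]$ to $[0,1]$, which leaves these inequalities unchanged, and write $\mu=\mu_i$. A *cell* is an open interval $(t,t')$ between consecutive knots.

Put $t_0=0$, $t_{2n}=1$, and $t_k=F_\mu^{-1}(u_k)$ otherwise. Each cell lies in some $(t_{k-1},t_k)$. Hence $\mu([0,t])\ge u_{k-1}$ and $\mu([t',1])\ge1-u_k$. Since $u_k-u_{k-1}=\delta(\min\{u_{k-1},1-u_k\}+\eta)$, we get

$$
\mu((t,t'))\le\delta\big(\min\{\mu([0,t]),\mu([t',1])\}+\eta\big). \tag{B.1}
$$

This property, the additional knots in (ii), and $B$-regularity are all invariant under reflection. It therefore suffices to treat the side with $d_j(x)=x$. We drop the index $j$.

Let $\nu\in[\mu]_{\mathcal G_i}$. The piecewise affine interpolant of $(s-x)^+$ dominates that function and has the same integral under $\nu$ and $\mu$. If $s$ is a knot or $s\ge1$, the interpolation is exact and $P(\nu,s)=P(\mu,s)$. If $s$ lies in a cell $(t,t')$, the interpolation error vanishes off that cell and is largest at $s$. Thus

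$$
P(\nu,s)-P(\mu,s)\le\mu((t,t'))\,\frac{(s-t)(t'-s)}{t'-t}. \tag{B.2}
$$

The fraction is at most $s-t$, and $(s-t)\mu([0,t])\le P(\mu,s)$. By (B.1),

$$
P(\nu,s)\le(1+\delta)P(\mu,s)+\delta\eta s\qquad(s\ge0). \tag{B.3}
$$

(i) Here $\eta=1/(2N)$. Since $(1+\delta)P(\mu,s)\le P(\mu,(1+\delta)s)$, inequality (B.3) implies (A.4). Finally,

$$
\Delta(\kappa,\tau)=\frac{2\delta}{1+\delta}=2\big(1-(N+1)^{-1/n}\big)\le\frac{2\log(N+1)}n .
$$

(ii) Again $\eta=1/(2N)$. For $s$ in a cell $(t,t')$,

$$
\frac{(s-t)(t'-s)}s=t+t'-s-\frac{tt'}s\le(\sqrt{t'}-\sqrt t)^2 .
$$

If the cell lies in $[0,\zeta]$, then $\mu((t,t'))\le B(t'-t)$ and $\sqrt{t'}-\sqrt t\le\sqrt\zeta/n$. The right side of (B.2) is then at most $sB\zeta/n^2=s\eta/n^2$.

Otherwise the cell lies in $[\zeta,1]$ and $\log(t'/t)\le\log(2BN)/n$. Therefore

$$
\frac{(\sqrt{t'}-\sqrt t)^2}{t'-t}=\tanh\Big(\frac14\log\frac{t'}t\Big)\le\frac{\log(2BN)}{4n}.
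$$

By (B.1), the right side of (B.2) is at most $\delta's(\mu([0,s])+\eta)$. Moreover,

$$
\delta's\,\mu([0,s])\le P(\mu,(1+\delta')s)-P(\mu,s).
$$

So (A.4) holds in both cases.

Since $n\ge\log(N+1)$ and $e^y-1\le2y$ on $[0,1]$, we have $\delta\le2\log(2N)/n$. Put $D:=\log(2N)\log(2BN)\ge(\log2)^2>0.4$. Then $\delta'\le D/(2n^2)$ and $n^{-2}\le2.5D/n^2$. Hence

$$
\Delta(\kappa,\tau)\le\delta'+\max\{\delta',n^{-2}\}\le3D/n^2 .
$$

(iii) The first three inequalities follow as in Theorem 3.3(ii). Inequality (B.3) is (3.1) with $\beta=\kappa$. Lemma 3.2, (A.6), and nonnegativity of the cost give

$$
\phi^{\rm LB}\ge\kappa(\phi^{\rm UB}-\epsilon_0)-2\kappa N\delta\eta\,\Omega .
$$

Divide by $\kappa$ and use $2\delta\eta=\delta/((1+\delta)^n-1)\le(1+\delta)^{1-n}$. ∎

## Appendix C. Proof of Theorem 3.7

(i) With $D=\log(2N)\log(2BN)$, we have $R=\min\{1,\log(2N)/m,D/m^2\}$. Recall that $\Delta\le1$ for any test functions. If $m\le5$, then $400R\ge1$ and there is nothing to prove.

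Let $m\ge6$. Theorem 3.6(i) with $n=\lfloor m/2\rfloor\ge m/3$ gives $\Delta\le6\log(2N)/m$. For $B<\infty$, take instead $n=\lfloor m/6\rfloor\ge m/11$. If $n\ge\log(2N)$, Theorem 3.6(ii) gives $\Delta\le363D/m^2$. If $n<\log(2N)$, this bound exceeds 1 and holds trivially. Choose the best of these constructions.

(ii) and (iii). If $m<\log(2N)$, replace $m$ by $\lceil\log(2N)\rceil$. This allows more test functions and decreases $R$ by a factor of at most 4. If $B=\infty$, next replace $B$ by $e^m$, which leaves $R$ unchanged. It thus suffices to prove the lower bound $R/1568$ when $m\ge\log(2N)$ and $B<\infty$.

*The marginal.* Put $\zeta:=1/(2BN)$ and $\alpha:=\log(2N)/\log(2BN)\in(0,1]$. Let $\mu$ have distribution function $F(x)=\min\{Bx,x^\alpha\}$ on $[0,1]$. Its density is nonincreasing and at most $B$. Also $F(x)=x^\alpha\ge1/(2N)$ on $[\zeta,1]$.

*The perturbations.* Let $K:=2m$ and $q:=(2BN)^{1/(6m)}$. For $1\le k\le K$, put $t_k:=\zeta q^{3k-2}$ and $J_k:=(t_k/q,q^2t_k)$. These are disjoint subintervals of $[\zeta,1]$.

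Let $\rho_{k,1},\rho_{k,2},\rho_{k,3}$ be the conditional laws of $\mu$ on $(t_k/q,t_k)$, $(t_k,qt_k)$, and $(qt_k,q^2t_k)$. By scaling, their means have the form $\bar x_k,q\bar x_k,q^2\bar x_k$. The first interval has the smallest mass of the three, namely $p_k:=F(t_k)(1-q^{-\alpha})$. Define

$$
\sigma_k:=p_k\Big(\frac q{q+1}\rho_{k,1}-\rho_{k,2}+\frac1{q+1}\rho_{k,3}\Big).
$$

This signed measure is concentrated on $J_k$, annihilates affine functions, and satisfies $|\sigma_k|\le\mu$. Consequently,

$$
\nu_i:=\mu+\sum_kz_{ik}\sigma_k
$$

is a probability measure whenever all $z_{ik}\in[-1,1]$.

Let $f_k(x):=(1-x/t_k)^+$. Then $\int f_k\,d\sigma_{k'}=0$ for $k'\ne k$. Since the density is nonincreasing, $\bar x_k\le t_k(1+q^{-1})/2$. Hence

$$
e_k:=\int f_k\,d\sigma_k\ge\tfrac14F(t_k)(1-q^{-\alpha})(1-q^{-1}).
$$

Put $n_k:=\lceil NF(q^2t_k)\rceil\le N$. We have $q^{2\alpha}\le e^{1/3}<2$ and $NF(t_k)\ge1/2$, so $n_k\le4NF(t_k)$. Using $1-e^{-y/6}\ge\min\{1,y\}/7$ for $y\ge0$, we obtain

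$$
\frac{e_k}{n_k}\ge\frac{(1-q^{-\alpha})(1-q^{-1})}{16N}\ge\frac R{784N}. \tag{C.1}
$$

*The costs.* Let $Q_k(x)$ be the average of the $n_k$ largest numbers among $f_k(x_1),\dots,f_k(x_N)$. This function is polyhedral and convex, takes values in $[0,1]$ on $[0,1]^N$, and satisfies

$$
Q_k(x)\le\frac1{n_k}\sum_if_k(x_i). \tag{C.2}
$$

Couple the $\nu_i$ by $X_i:=F_{\nu_i}^{-1}((U+i/N)\bmod1)$, with $U$ uniform. We have

$$
\nu_i([0,t_k])\le\nu_i([0,q^2t_k])=F(q^2t_k)\le n_k/N .
$$

Hence, almost surely, at most $n_k$ coordinates lie below $t_k$. So (C.2) is an equality at $X$, simultaneously for all $k$.

Let $Q=\sum_k\theta_kQ_k$ be a convex combination. If $\nu_i\in[\mu]_{\mathcal G_i}$ for every $i$, we may bound $\phi_{\mathcal G}(0)$ from below by this coupling, and $\phi_{\rm DRO}$ from above by (C.2). This gives

$$
\phi_{\mathcal G}(0)-\phi_{\rm DRO}\ge\sum_k\theta_k\frac{e_k}{n_k}\sum_iz_{ik}. \tag{C.3}
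$$

*Proof of (ii).* Call $k$ *free for $i$* if there is $z\in[-1,1]^K$ with $z_k=1$ such that $\sum_{k'}z_{k'}\sigma_{k'}$ annihilates $\mathcal G_i$. Any $|\mathcal G_i|+1$ indices support a nonzero solution of these $|\mathcal G_i|$ homogeneous equations. Dividing that solution by an entry of largest modulus shows that one of the indices is free.

Thus at most $|\mathcal G_i|$ indices are not free for $i$. There are at least $NK-Nm=NK/2$ free pairs, so some $k$ is free for at least $N/2$ coordinates. Use the corresponding vectors for these coordinates and the zero vector for the others. With $Q=Q_k$, (C.1) and (C.3) give the bound $R/1568$.

*Proof of (iii).* Take $Q=K^{-1}\sum_kQ_k$. Set $z_{ik}=1$ if $J_k\cap T_i=\emptyset$, and $z_{ik}=0$ otherwise. In the first case every function in $\mathcal G_i$ is affine on $J_k$, so $\nu_i\in[\mu]_{\mathcal G_i}$. Since $\sum_{i,k}z_{ik}\ge NK/2$, (C.1) and (C.3) again give $R/1568$. ∎

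## Appendix D. Proof of Theorem 3.8

There are at most $2n+1$ knots, and the indicators of $(-\infty,l_i)$ and $(-\infty,r_i]$ are constant. Hence $|\mathcal G_i|\le4n$.

Fix $a$, and write $H=Q(a,\cdot)$ and $\omega=\sup H-\inf H$. Let $V$ and $V_{\mathcal G}\ge V$ be the exact and relaxed worst-case expectations of $H$. We use the duality theorem of Kellerer (1984): for bounded Borel $H$ on a finite product of Polish spaces,

$$
V=\inf\sum_i\int f_i\,d\mu_i,
$$

where the infimum is over $\mu_i$-integrable Borel functions $f_i:\mathcal X_i\to(-\infty,\infty]$ with $\sum_if_i(x_i)\ge H(x)$ everywhere.

Given such functions, replace $f_1,\dots,f_N$ one after another by

$$
x_i\mapsto\sup_{(x_k)_{k\ne i}}\Big\{H(x)-\sum_{k\ne i}f_k(x_k)\Big\},
$$

where the supremum is over the points at which the subtracted sum is finite. Each replacement preserves feasibility and does not increase $f_i$. The new function is finite and has oscillation at most $\omega$. As a supremum of quasi-convex functions it is quasi-convex, and hence Borel. Feasibility also gives $\sum_i\inf f_i\ge\inf H$.

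Let $\nu_i\in[\mu_i]_{\mathcal G_i}$. It agrees with $\mu_i$ on the mass of every knot and every cell. A half-line $A$ cuts at most one cell. Thus (B.1), with $\eta=1/(2N)$, gives

$$
\nu_i(A)\le(1+\delta)\mu_i(A)+\frac{\delta}{2N}.
$$

For $z>\inf f_i$, the set $\{f_i>z\}$ is the intersection of $\mathcal X_i$ with a union of at most two disjoint half-lines. Integrating over $z\in(\inf f_i,\inf f_i+\omega)$ yields

$$
\int(f_i-\inf f_i)\,d\nu_i\le(1+\delta)\int(f_i-\inf f_i)\,d\mu_i+\frac{\delta\omega}N .
$$

Sum over $i$, use $H\le\sum_if_i$, and let $\sum_i\int f_i\,d\mu_i$ decrease to $V$. This gives

$$
V_{\mathcal G}-V\le\delta(V-\inf H)+\delta\omega .
$$

Since $V_{\mathcal G}\le\sup H$, we have $V-\inf H\le\omega-(V_{\mathcal G}-V)$. Therefore

$$
V_{\mathcal G}-V\le\frac{2\delta}{1+\delta}\,\omega\le\frac{2\log(N+1)}n\,\omega .\qquad∎
$$
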